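# No Efficient Sound Method Subsumes Invariant Barrier Certificates, Unless P = NP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convex barrier-certificate conditions admit efficient synthesis but miss inductive invariants. The invariant barrier-certificate condition misses none of those given by a polynomial sub-level set, but leads to bilinear matrix inequalities (BMIs). We prove that this trade-off cannot be removed. It is NP-hard to distinguish unsafe quadratic systems from those whose BMI has a solution with a linear barrier certificate, a linear multiplier and a constant margin, both linear forms having Euclidean norm at most 2. Unless P = NP, therefore, no sound polynomial-time method proves all that the BMI proves with linear templates, whatever certificates the method uses. The main tool is a sparse square wave of exponentially fine resolution with a sparse sum-of-squares proof. We also show that normalized bilinear sum-of-squares programs with multipliers of norm at most $R$ can be solved globally, to accuracy $\varepsilon$, by $2^{O(R^2/\varepsilon^2)}$ semidefinite programs. Under the exponential-time hypothesis, this exponent is optimal for template-based synthesis.

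## 1 Introduction

Many safety-critical systems evolve according to nonlinear differential equations whose reachable states cannot be computed. A *barrier certificate* [18] avoids that computation. It is a function whose zero sub-level set contains the initial states, excludes the unsafe ones and cannot be left by any trajectory.

The last requirement is not convex in the certificate. A long line of work has therefore sought ever weaker convex conditions that imply it, including exponential [13], general [8] and vector [22] barrier certificates. Wang, Chen, Xue, Zhan and Katoen [25] describe the aim as a long-standing challenge: make the condition as weak as possible without losing efficient synthesis. Their *invariant barrier-certificate condition* achieves the first half, since it is equivalent to inductive invariance. They encode it as a BMI and solve that by local optimization inside an exponential branch-and-bound search.

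The second half remained open. The NP-hardness of general BMIs [24] does not settle it, and neither would the NP-hardness of filling in a given template. A verifier only has to prove safety. It may use higher degrees, several barrier functions, auxiliary variables or no barrier at all. Some efficient condition might thus have proved everything that the BMI proves.

We show that no such condition exists unless P = NP. The obstruction already occurs in the simplest non-convex case, a half-space that separates two balls and is invariant under a quadratic vector field. It is NP-hard to tell such systems from *unsafe* ones (Theorem 3). The hard certificates are well conditioned: they have constant norm, and they satisfy all their constraints with a constant margin.

We then identify a parameter that governs the cost of synthesis. It is the ratio $\kappa$ of the Euclidean norm of the multiplier to the accuracy, under a normalization of the templates. The BMI can be solved globally with $2^{O(\kappa^2)}$ semidefinite programs (SDPs), however many unknowns it has (Theorem 4). Under the exponential-time hypothesis, the exponent $\kappa^2$ is optimal for template-based synthesis, and no sound method achieves exponent $\kappa^{1-\delta}$ (Theorem 5). The proofs are in Appendix A.

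## 2 A Bird's-Eye Perspective

**Example 1.** On the domain $x_1^2+x_2^2=1$, consider
$$\dot x_1=-x_2/8,\qquad \dot x_2=x_1/8,\qquad \dot y=y^2-p,\qquad p=x_1^2/4-c .$$
The initial and unsafe sets are the balls of radius $1/2$ around $(1,0,0)$ and $(-1,0,0)$.

If $c=0$, then $0\le p\le 1/4$. The trajectory from $(1,0,0)$ keeps $y\in[-1/2,0]$ and is unsafe after half a turn. If $c=1/4$, then $p$ is negative along the way. Now $B=-x_1-y$ and $v=-x_1+y$ satisfy $vB-\dot B=\tfrac34x_1^2+\tfrac14-\tfrac18x_2\ge\tfrac18$, which proves safety.

The reduction develops this example in four steps.

**1) Encode a Formula as a Forcing Term.** We let $p(\theta)$ run through all truth assignments as an angle $\theta$ advances. It is positive everywhere if the formula is unsatisfiable. It is negative in an exponentially short interval around any angle $\theta_*$ that encodes a satisfying assignment.

**2) Factor the Riccati Equation.** For $\dot y=y^2-p(\theta)$, take $B=F(\theta)-y$ and $v=F(\theta)+y$. Then $vB-\dot B=F^2-p-\dot F$, and $\dot F$ is negligible if the rotation is slow. So we need a function $F$ that changes sign while $F^2-p$ stays positive.

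**3) Build a Sparse Square Wave.** An exponentially large multiple of $\sin(\theta-\theta_*)$ would do, but would be ill conditioned. We construct a *bounded* $F$ that jumps from about $-1$ to about $1$ inside the short interval. Both $F$ and the sum-of-squares (SOS) proof of $F^2-p>0$ use polynomially many frequencies, and these do not depend on $\theta_*$.

**4) Linearize.** We introduce one oscillator per frequency. Then $B$ and $v$ become linear, and the SOS proof has degree two.

## 3 Mathematical Foundations

**Notations.** Norms are Euclidean. Let $X$ be given by constraints $g_i\ge0$ and $h_j=0$. The truncated quadratic module $Q_{2d}(X)$ consists of all $\sigma_0+\sum\sigma_ig_i+\sum\mu_jh_j$ with SOS $\sigma_i$, polynomial $\mu_j$ and every term of degree at most $2d$. Recall that a quadratic polynomial that is non-negative on $\mathbb R^n$ is SOS.

**Safety Verification Problem.** A problem consists of a polynomial system $\dot x=f(x)$, an initial set $X_0$, an unsafe set $X_u$ and a domain, which is $\mathbb R^n$ unless stated otherwise. It is *unsafe* if some trajectory leads from $X_0$ to $X_u$ within the domain. A *sound verifier* is any algorithm that answers "safe" or "unknown" and never calls an unsafe problem safe. We write $\mathcal L_fB=\langle\nabla B,f\rangle$.

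**Definition 1 (BMI condition [25, 27]).** Let $X_0=\{\mathcal I\le0\}$ and $X_u=\{\mathcal U\le0\}$. Polynomials $B,v$ satisfy the *BMI condition with margin* $\gamma>0$ if, for some SOS $\sigma,\sigma'$, the following are SOS:
$$-B+\sigma\mathcal I-\gamma,\qquad vB-\mathcal L_fB-\gamma,\qquad B+\sigma'\mathcal U-\gamma .$$

Such a $B$ has $\mathcal L_fB<0$ on its zero set, so it is an invariant barrier certificate in the sense of [25]. It also meets the higher-order SOS constraints of [25], because $-g+\gamma^{-1}(1+g^2)(vB-\mathcal L_fB)$ is SOS for every polynomial $g$.

**Complexity.** The exponential-time hypothesis (ETH) implies that 3-SAT for formulas of size $m$ cannot be solved in time $2^{o(m)}$ [12]. We use two standard results.

**Theorem 1 (Gap 3-SAT [9]).** *There are a rational $\alpha\in(0,1)$ and a polynomial-time map from 3-CNF formulas of size $m$ to 3-CNF formulas of size $m(\log m)^{O(1)}$ with the following property. Satisfiable formulas stay satisfiable. For an unsatisfiable formula, every assignment violates at least a fraction $\alpha$ of the new clauses.*

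**Theorem 2 (Expanders; see [3, Ch. 21] and [9]).** *There is a constant $\Delta$ such that, for every $N$, one can construct in time polynomial in $N$ a $\Delta$-regular multigraph on $N$ vertices whose normalized adjacency matrix $A$ satisfies $\|A-J\|\le1/2$. Here all entries of $J$ equal $1/N$.*

## 4 Invariant Barrier Certificates versus Unsafety

### 4.1 The Inseparability Theorem

**Theorem 3 (Inseparability).** *There are a constant $\gamma>0$ and a polynomial-time algorithm that maps a 3-CNF formula $\Phi$ to a quadratic vector field $f$ on $\mathbb R^n$, balls $X_0,X_u$ of radius $1/2$, and a set $X\subseteq[-1,1]^n$ given by quadratic constraints. All coefficients are rationals with $O(\log n)$ bits, and the following hold.*

1. *If $\Phi$ is unsatisfiable, some trajectory leads from $X_0$ to $X_u$ and stays in $X$.*
2. *If $\Phi$ is satisfiable, there are linear forms $B,v$ of norm at most $2$ that satisfy the BMI condition with margin $\gamma$. Moreover, $5-B^2$ and $5-v^2$ lie in $Q_2(X)$.*

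The theorem applies to every domain between $X$ and $\mathbb R^n$. On the domain $X$, the margin is constant relative to the *values* of $B$ and $v$ as well as to their coefficients.

**Corollary 1 (No efficient substitute).** *Suppose that a sound verifier accepts every problem that has a quadratic vector field, two balls, and linear forms of norm at most $2$ satisfying the BMI condition with margin $\gamma$. Then it does not run in polynomial time unless P = NP. Under ETH, there is an absolute $c>0$ such that it does not run in time $O(2^{n^c})$ on the instances of Theorem 3.*

In particular, consider any sound hierarchy of relaxations whose level $d$ takes time $n^{O(d)}$. Under ETH, it needs level $n^{\Omega(1)}$ in the worst case to match the BMI with linear templates.

*Remark 1.* The degree of $f$ cannot be lowered. For affine $f$, the normal of an invariant half-space is a real left eigenvector of the linear part. Synthesis then splits into at most $n$ convex problems, one per eigenvalue.

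### 4.2 Sparse Square Waves

A *frame* is a finite set $\Lambda\subset\mathbb Z$ with $0\in\Lambda=-\Lambda$. For real trigonometric polynomials in $\theta$, write $g\preceq_\Lambda g'$ if $g'-g=\sum_i|h_i|^2$, where all frequencies of the $h_i$ lie in $\Lambda$. Four rules apply.

- Non-negative combinations of inequalities hold on the union of their frames.
- If $g\preceq_\Lambda g'$ and $0\preceq_{\Lambda'}h$, then $gh\preceq_{\Lambda+\Lambda'}g'h$.
- If a polynomial $P$ of degree $d$ is non-negative on $[-1,1]$, then $P(\sin k\theta)\succeq0$ on the frame $\{jk:|j|\le d\}$. This follows from the Fejér–Riesz theorem.
- Translating $\theta$ preserves an inequality and its frame.

From now on, $L$ exceeds a suitable absolute constant. We write $g\preceq g'$ if the inequality holds on a frame that can be listed in time polynomial in $L$. A derivation preserves this property if it has polynomially many steps and nests multiplications to *bounded depth*. All our derivations are of this kind, since long inductions are done by summing with scalar weights.

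We write $g=g'\pm\epsilon$ for $-\epsilon\preceq g-g'\preceq\epsilon$, and put
$$D_l=\sum_{j=0}^l\sin^2(3^j\theta).$$
The function $D_l$ is small only within distance $O(3^{-l})$ of $\pi\mathbb Z$.

**Lemma 1 (Zero test).** *There is an integer constant $C$ such that, for $0\le l\le L$, one can compute in polynomial time a real convex combination $K_l$ of functions $e^{2\mathrm ik\theta}$ with*
$$0\preceq K_l\preceq1,\qquad K_lD_l\preceq\frac1{10L},\qquad 1-K_l\preceq L^CD_l .$$

**Lemma 2 (Square wave).** *One can compute in time polynomial in $L$ real trigonometric polynomials $F,Z$ with $F(\theta+\pi)=-F(\theta)$ and*
$$0\preceq Z\preceq1,\qquad ZD_L\preceq1/L,\qquad F^2=1-Z\pm1/L .$$
*The Fourier coefficients of $F$ satisfy $\sum_k|F_k|=O(L\log L)$.*

### 4.3 Encoding Formulas as Quadratic Systems

Apply Theorem 1 to $\Phi$. We may assume that no variable occurs twice in a clause and that some variable occurs in no clause. Number the variables $1,\dots,m$. Fix an integer $q$ such that $\delta_0=\pi/(2(3^q-1))$ satisfies $\delta_0^2\le\alpha/8$. Let $L\ge qm$ be a large constant multiple of the size of the new formula.

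Assign the factor $\cos^2(3^{qi}\theta)$ to variable $i$ and the factor $\sin^2(3^{qi}\theta)$ to its negation. Let $V(\theta)$ be the average, over all clauses, of the product of the factors of the clause's literals. Set
$$p=\tfrac14\left(V-\tfrac\alpha2\right),\qquad \gamma=\alpha/100 .$$
Note that $|p|\le1/4$.

**Lemma 3 (Forcing term).** *If $\Phi$ is unsatisfiable, then $p\ge\alpha/8$. If $\Phi$ is satisfiable, then some translate $F^*(\theta)=F(\theta-\theta_*)$ satisfies*
$$(F^*)^2-p\succeq5\gamma,\qquad |F^*(0)|\ge1-3/L .$$
*A frame for this inequality can be computed from $\Phi$ alone in polynomial time.*

Let $\Lambda$ contain the frames of Lemmas 2 and 3, the frequencies of $F$ and $p$, and $\pm3^j$ for $j\le L$. For each positive $k\in\Lambda$, introduce variables $z_k\in\mathbb C\cong\mathbb R^2$ and $\omega_k\in\mathbb R$. Put $z_0=1$ and $z_{-k}=\bar z_k$.

A real $h=\sum_{k\in\Lambda}h_ke^{\mathrm ik\theta}$ lifts to the real affine function $\hat h=\sum h_kz_k$. The two agree on the curve $z_k(\theta)=e^{\mathrm ik\theta}$. Let the vector $r(z)$ list the real and imaginary parts of all
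$$z_jz_k-z_{j'}z_{k'}\qquad(j,k,j',k'\in\Lambda,\quad j+k=j'+k').$$
The system has state $(z,\omega,w,y)$ and reads
$$\dot z_k=\mathrm i\gamma\,\omega_kz_k,\qquad\dot\omega=0,\qquad\dot w=\frac5\gamma\,r(z),\qquad\dot y=y^2+\|\omega\|^2+\|w\|^2-\hat p(z).\tag{1}$$
The balls $X_0$ and $X_u$ are centred at $(z(0),0,0,0)$ and $(z(\pi),0,0,0)$, and
$$X=\{\,r(z)=0,\ \ \|\omega\|^2+\|w\|^2+y^2\le1\,\}.$$
The integrators $w$ let a linear barrier use the relations $r=0$ without any domain constraint. Treating the frequencies $\omega$ as state variables keeps exponentially large numbers out of the input.

## 5 Solving BMI Optimizations Globally

### 5.1 Normalized Programs

We consider bilinear SOS programs of the form
$$\text{maximize }\lambda\quad\text{s.t.}\quad a\in\mathcal A,\qquad g_{i0}(a)+\sum_{j\ge1}v_{ij}(s)\,g_{ij}(a)-\lambda e_i\in Q_i\ \text{ for all }i.\tag{2}$$
Here $\mathcal A$ is a non-empty compact convex set represented by linear matrix inequalities. The polynomials $g_{ij}(a)$ are affine in $a$, and the multipliers are $v_{ij}(s)=\sum_ks_k\phi_{ijk}$. Each $Q_i$ is the degree-$2d_i$ truncated module of a non-empty set, $e_i$ is an interior point of $Q_i$, and $\deg g_{i0}\le2d_i$.

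For barrier certificates, $a$ parameterizes $B$ and the $g_{ij}$ are its Lie derivatives, up to sign. The initial and separation constraints are convex and can be placed in $\mathcal A$.

**Assumption 1 (Normalization).** For $j\ge1$, the $\phi_{ijk}$ and $g_{ij}(a)$ have degree at most $d_i$. For all $i$ and all $a\in\mathcal A$,
$$e_i-\sum_{j,k}\phi_{ijk}^2\in Q_i,\qquad e_i-\sum_{j\ge1}g_{ij}(a)^2\in Q_i .$$

For example, let $Q$ be the SOS cone and let $e$ be the sum of the squares of all monomials of degree at most $d$. Then $\lambda$ is the Gram-matrix margin maximized in [25]. For the first-order constraint, Assumption 1 holds whenever $B$ and $v$ are monomial templates of degree at most $d$ and $\|a\|\le1$.

For fixed $s$, program (2) is an SDP. Let $\lambda(s)$ be its value, and put $\lambda_R=\max_{\|s\|\le R}\lambda(s)$. A dual solution consists of linear functionals $\ell_i$, non-negative on $Q_i$, with $\sum_i\ell_i(e_i)=1$.

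**Lemma 4 (Dual bound).** *For an optimal dual solution at $s$, put $\Sigma_{kk'}=\sum_{i,j}\ell_i(\phi_{ijk}\phi_{ijk'})$. Then $\Sigma$ is positive semidefinite, $\operatorname{tr}\Sigma\le1$, and $\lambda(s+u)\le\lambda(s)+\sqrt{u^{\mathsf T}\Sigma u}$ for all $u$.*

### 5.2 Branching on the Dual Solution

By Lemma 4, a substantial improvement must move along one of the few leading eigenvectors of $\Sigma$. It suffices to branch in those directions.

> **Algorithm 1.** Search$(s,b)$, with accuracy $\varepsilon$.
> 1. Solve the SDP at $s$ and record $(s,\lambda(s))$.
> 2. Compute orthonormal eigenvectors $u_1,u_2,\dots$ of $\Sigma$, in order of decreasing eigenvalue. Set $u_i=0$ for $i>\dim s$.
> 3. For each $k=1,\dots,b$ and each $t\in\mathbb Z^k$ with $\sum|t_i|\le2k$, call Search$(s+\varepsilon\sum_it_iu_i,\ b-k)$.

**Theorem 4 (Global optimization).** *Under Assumption 1, let $\kappa=R/\varepsilon$ and $b=\lceil4\kappa^2/3\rceil$. Then Search$(0,b)$ solves at most $25^b$ SDPs and records some $s$ with $\lambda(s)\ge\lambda_R-\varepsilon$.*

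Here SDPs and eigendecompositions count as exact operations. The recorded $s$ may have norm above $R$, which does not affect the validity of the certificate. In particular, the algorithm finds a certificate whenever $\lambda_R\ge2\varepsilon$.

**Theorem 5 (Lower bounds).** *Assume ETH. Consider programs (2) that satisfy Assumption 1 and encode barrier synthesis with linear templates for quadratic systems on compact domains. Let $N$ be the input length and $\kappa=R/\varepsilon$.*

1. *No algorithm running in time $2^{o(\kappa^2)}N^{O(1)}$ distinguishes programs with $\lambda_R\ge2\varepsilon$ from those in which no $a\in\mathcal A$ gives an invariant barrier certificate.*
2. *For every $\delta>0$, no sound verifier running in time $2^{\kappa^{1-\delta}}N^{O(1)}$ accepts all programs with $\lambda_R\ge2\varepsilon$.*

## 6 Related Work

Convex barrier conditions [8, 13, 18, 22] and bilinear ones [25, 27] have mostly been compared by inclusion and by experiment. Ratschan [19] proves that robustly safe systems with a bounded safe set have barrier certificates. Wu et al. [26] give complete SOS characterizations of exponential-type certificates over unbounded domains. These results do not address the cost of matching the bilinear condition.

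Earlier lower bounds concern other tasks. General BMI feasibility is NP-hard [24], and so is checking the invariance of a given set [1, 7]. Bournez [5] constructs a PSPACE-complete family of robust safety problems, whose certificates cannot all be short unless NP = PSPACE. In Theorem 3, by contrast, a linear certificate is promised, its proof has degree two, and the verifier is not required to find it.

The closest precedent is for Boolean programs. Feldman, Immerman, Sagiv and Shoham [11], strengthening Lahiri and Qadeer [14], prove that inferring polynomial-length invariants is $\Sigma_2^P$-complete. We borrow from [11] the idea of a system that enumerates assignments, with an invariant that compares the current assignment to a witness. Our contribution is to realize this comparison by one half-space of a quadratic flow, with constant margin and a degree-two proof.

Several ingredients are known. Plaisted [17] encoded satisfiability in sparse polynomials on the circle, and the Riccati comparison argument is classical. Comparison by prefix-equality tests comes from communication complexity [16], and low-rank approximations of the greater-than matrix appear in [2]. Lemma 1 adapts bias amplification by expander walks [15, 23] and the matrix decomposition of Rozenman and Vadhan [20]. The new difficulty is to obtain *sparse SOS proofs*, in the sense of [10], for these constructions.

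Algorithm 1 combines a perceptron-style potential with enumeration in leading eigenspaces. Related net arguments appear in [6, 21], and dual-guided global search for BMIs appears in [4]. The branch-and-bound search of [25] has a worst case exponential in the number of template coefficients, a number that does not enter the bound of Theorem 4.

## 7 Conclusion

Unless P = NP, every sound condition that subsumes the invariant barrier-certificate condition lacks polynomial-time synthesis. This holds even if it is only required to cover linear certificates of constant margin for quadratic systems. For normalized programs, small multipliers restore tractability.

The lower bounds are worst-case statements in growing dimension. The unsafe trajectories we construct are exponentially long and start from precisely tuned states. For arbitrary sound verifiers, we leave a gap between the exponents $\kappa^{1-\delta}$ and $\kappa^2$. We have not implemented Algorithm 1.

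## A Proofs of Lemmas and Theorems

Fix $l\le L$. A *test of length $N$ and weight $W$* is a real average $b=\frac1N\sum_{i=1}^N\chi_i$ with $b\succeq0$, where each $\chi_i$ is a product of at most $W$ factors $e^{\pm2\mathrm i3^j\theta}$ with $j\le l$. Every test below is given directly as a sum of squares, and has length and weight polynomial in $L$.

We have $1-b=\frac1{2N}\sum_i|1-\chi_i|^2$. Each $1-\chi_i$ telescopes into at most $W$ terms, each of squared modulus $4\sin^2(3^j\theta)$ for some $j\le l$. Lagrange's identity therefore gives
$$0\preceq1-b\preceq2W^2D_l.\tag{3}$$

**Lemma 5 (Walks).** *Let $b_1,\dots,b_k$ be tests of length $N$ and weight $W$, with $k=O(\log L)$. There are tests $\rho_0=1,\rho_1,\dots,\rho_k$, where $\rho_t$ has length $N\Delta^{4t}$ and weight $2tW$, such that $\rho_t\preceq\frac14(3+b_t)\rho_{t-1}$.*

*Proof.* In this proof, $\|u\|^2=\frac1N\sum|u_i|^2$. Let $A$ be as in Theorem 2, and let $Y_t$ be the diagonal matrix of the terms $\chi_i$ of $b_t$. Put
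$$u_0=\mathbf 1,\qquad u_t=AY_tAu_{t-1},\qquad\rho_t=\|u_t\|^2 .$$
Expanding shows that $\rho_t$ is an average, over all walks with $4t$ steps, of products of $2t$ terms $\chi_i$ or their conjugates. So it is a test of the stated length and weight.

Write $A=\frac12(J+E)$. Then $E=J+2(A-J)$ is symmetric with $\|E\|\le1$. The vector $u_t$ is the average of the four vectors $UY_tU'u_{t-1}$ with $U,U'\in\{J,E\}$, so
$$\rho_t\preceq\tfrac14\sum_{U,U'}\|UY_tU'u_{t-1}\|^2 .$$
The matrix $Y_t$ preserves norms. Also $\|Uu\|^2\preceq\|u\|^2$, because $I-U^2$ is a constant positive semidefinite matrix. Hence every term is $\preceq\rho_{t-1}$. Since $JY_tJ=b_tJ$, the term with $U=U'=J$ equals $b_t^2\|Ju_{t-1}\|^2\preceq b_t\rho_{t-1}$. Each entry of $u_t$ has at most $\Delta^{2t}$ frequencies, so all frames have polynomial size. ∎

*Proof of Lemma 1.* Let $T=O(\log L)$, to be fixed below. We apply Lemma 5 in three stages.

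*Stage 1.* The function $b_0=\frac1{l+1}\sum_{j\le l}\cos^2(3^j\theta)$ is a test of length $4(l+1)$ and weight $1$. Obtain $b_{t+1}$ as $\rho_8$ from eight copies of $b_t$. Put $g_t=1-b_t$ and $\Gamma=\sum_{t<T}g_t$, so that $g_0=D_l/(l+1)$.

For $0\preceq x\preceq1$, induction gives $(1-x)^k\preceq1-kx+\binom k2x^2$ for $k\le8$. Hence $b_{t+1}\preceq(1-g_t/4)^8\preceq1-2g_t+2g_t^2$. For $t<T$ this yields
$$\tfrac32g_t-g_{t+1}\preceq2g_t\left(g_t-\tfrac14\right)\preceq2g_t\left(\Gamma-\tfrac14\right).$$
Summing with weights $(2/3)^{t+1}$ gives
$$g_0\preceq(2/3)^T+\sigma\left(\Gamma-\tfrac14\right),\qquad\text{where}\quad0\preceq\sigma=2\sum_{t<T}(2/3)^{t+1}g_t\preceq4.\tag{4}$$

*Stage 2.* The length of each $b_t$ divides that of the next, so repeating terms gives them a common length. Apply Lemma 5 to the list $b_0,\dots,b_{T-1}$ repeated 32 times, and put $b=\rho_{32T}$.

Suppose step $i$ uses $b_t$. Then $\rho_{i-1}-\rho_i\succeq\frac14g_t\rho_{i-1}\succeq0$. Summing over the steps from $i$ on shows $\rho_{i-1}\succeq b$, and hence $\rho_{i-1}-\rho_i\succeq\frac14g_tb$. Summing over all steps gives $8\Gamma b\preceq1$.

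*Stage 3.* Apply Lemma 5 to $T$ copies of $b$, and again call the results $\rho_t$. Then
$$\Gamma\rho_t\preceq\left(\tfrac34\Gamma+\tfrac1{32}\right)\rho_{t-1}=\tfrac78\Gamma\rho_{t-1}-\tfrac18\left(\Gamma-\tfrac14\right)\rho_{t-1}.$$
Summing with weights $(8/7)^t$ gives
$$\left(\Gamma-\tfrac14\right)\sum_{t=1}^T(8/7)^t\rho_{t-1}\preceq8\Gamma\preceq8T .$$
Let $K_l$ be the convex combination of the $\rho_{t-1}$ with weights proportional to $(8/7)^t$. Then $(\Gamma-\frac14)K_l\preceq8T(7/8)^T$. Multiplying (4) by $K_l$ gives
$$K_lD_l\preceq33(L+1)\,T\,(7/8)^T .$$
This is at most $1/(10L)$ for a suitable $T=O(\log L)$. All lengths are at most $L\,2^{O(T)}$ and all weights are $2^{O(T)}$. The remaining claims follow from (3). ∎

*Proof of Lemma 2.* We use two elementary facts. First, $g^2\preceq\epsilon^2$ implies $g=\pm\epsilon$, because $2\epsilon(\epsilon\pm g)=(\epsilon\pm g)^2+\epsilon^2-g^2$. Second, $g=\pm\epsilon$ and $h=\pm\epsilon'$ imply $gh=\pm\epsilon\epsilon'$, because
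$$2(\epsilon\epsilon'\pm gh)=(\epsilon+g)(\epsilon'\pm h)+(\epsilon-g)(\epsilon'\mp h).$$

*Construction.* Put $k=L^{C+9}$, $\nu=1/(2k+3)$ and
$$S(x)=\int_0^x(1-t^2)^k\,dt\Big/\int_0^1(1-t^2)^k\,dt .$$
This polynomial is odd and increases from $-1$ to $1$ on $[-1,1]$. The density proportional to $(1-t^2)^k$ has second moment $\nu$. Chebyshev's inequality thus gives $x^2(1-|S(x)|)\le\nu$ on $[-1,1]$.

Write $x_l=\sin(3^l\theta)$, $d_l=x_l^2$ and $S_l=S(x_l)$. With the constant $M=C+10$, put $H_l=K_l^M$ and $H_{-1}=1$. Define
$$F_l=S_0+\sum_{i<l}H_i(S_{i+1}-S_i)=S_l-\sum_{i<l}(1-H_i)(S_{i+1}-S_i).\tag{5}$$
Let $P_l=1-S_l^2$ and $P_l'=\frac14(S_{l+1}-S_l)^2$. We take $F=F_L$ and $Z=H_{L-1}P_L$.

The $H_i$ have period $\pi$, so $F(\theta+\pi)=-F(\theta)$. The function $S(\sin\theta)$ has mean zero and total variation $4$, so its $j$-th Fourier coefficient has modulus at most $1/|j|$. The coefficients of each $H_i$ are non-negative and sum to $1$. Hence $\sum_j|F_j|=O(L\log L)$, where $F_j$ denotes a Fourier coefficient in this sentence only.

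*Expansion.* From $x_{l+1}=3x_l-4x_l^3$ we get $9d_l-24d_l^2\preceq d_{l+1}\preceq9d_l$. Summing gives
$$D_{l+1}\preceq10D_l,\qquad8D_l\preceq9d_l+24D_l^2.\tag{6}$$
In particular, $K_jD_l\preceq1/L$ for $j\in\{l-1,l\}$ with $j\ge0$. This proves $ZD_L\preceq1/L$, and clearly $0\preceq Z\preceq1$.

*Localization.* Both $P_l$ and $P_l'$ are polynomials in $x=x_l$ that take values in $[0,1]$ on $[-1,1]$. We have $x^2P_l\le2\nu$ on the whole interval. For $|x|\le1/2$, the number $3x-4x^3$ has the sign of $x$ and modulus at least $|x|$, so $x^2P_l'\le\nu$ there.

For $P\in\{P_l,P_l'\}$ it follows that $d_lP\preceq2\nu+4d_l^2P$. Together with (6) and $d_l^2\preceq D_l^2$, this gives
$$D_lP\preceq3\nu+8D_l^2P .$$
Let $j\in\{l-1,l\}$ with $j\ge0$. Multiplying by $K_j^i$, for $1\le i\le M$, yields
$$K_j^iD_lP\preceq3\nu+\tfrac8LK_j^{i-1}D_lP .$$
Therefore $H_jD_lP\preceq6\nu+(8/L)^M(L+1)=O(L^{-C-9})$. The same bound holds for $H_{-1}D_0P_0=d_0P_0$.

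For $-1\le i\le l$, Lemma 1 gives $1-H_i\preceq ML^CD_l$. Put $\xi=L^{-4}$. For large $L$ we conclude that
$$H_lP_l(1-H_i),\quad H_{l-1}P_l(1-H_i),\quad H_lP_l'(1-H_i)\quad\text{are all }\succeq0\text{ and }\preceq\xi^2.\tag{7}$$

*Telescoping.* For $l<L$, let $E_l=F_{l+1}-F_l=H_l(S_{l+1}-S_l)$. For $i\le l$, (7) gives $(E_l(1-H_i))^2\preceq4\xi^2$, so $E_l(1-H_i)=\pm2\xi$. Since $S_{i+1}-S_i=\pm2$, the second form in (5) yields
$$F_{l+1}^2-F_l^2=E_l(S_l+S_{l+1})\pm8L\xi=H_l(P_l-P_{l+1})\pm8L\xi .$$
Sum over $l<L$ and use $F_0^2=1-P_0$:
$$F^2=1-Z+\sum_{l<L}(H_l-H_{l-1})P_l\pm8L^2\xi .$$
Finally, $H_l-H_{l-1}=H_l(1-H_{l-1})-H_{l-1}(1-H_l)$. By (7), each summand is $\pm\xi^2$. The total error is at most $8L^{-2}+L^{-7}\le1/L$. ∎

*Proof of Lemma 3.* Set each variable $i$ to true independently with probability $\sin^2(3^{qi}\theta)$. The expected fraction of violated clauses is $V(\theta)$. In the unsatisfiable case, $V\ge\alpha$ and so $p\ge\alpha/8$.

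Otherwise, let $a\in\{0,1\}^m$ be a satisfying assignment that makes the unused variable true. Choose $c_i\in\{0,1\}$ with $c_1+\dots+c_i\equiv a_i\pmod2$, and put $\theta_*=\frac\pi2\sum_ic_i3^{-qi}$. Then $3^{qi}\theta_*$ is within $\delta_0$ of $a_i\pi/2$ modulo $\pi$. A star denotes translation by $\theta_*$.

Each clause has a true literal, say on variable $i$. Its factor is $h^2$, where
$$h=h(\theta_*)\cos\psi+h'\sin\psi,\qquad\psi=3^{qi}(\theta-\theta_*),\qquad|h(\theta_*)|\le\delta_0,\qquad|h'|\le1 .$$
The product for this clause is $\preceq h^2\preceq2\delta_0^2+2D_L^*$. Hence $p\preceq-\alpha/16+D_L^*/2$. Also $p\preceq1/4$. Split $p=Z^*p+(1-Z^*)p$ and apply Lemma 2:
$$(F^*)^2-p\succeq\tfrac34(1-Z^*)+\tfrac\alpha{16}Z^*-\tfrac3{2L}\succeq\tfrac\alpha{16}-\tfrac3{2L}\ge5\gamma .$$
The frame depends only on which literal is chosen in each clause, and we take the union over all literals.

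The unused variable gives $D_L^*(0)\ge1-\delta_0^2\ge1/2$. So $Z^*(0)\le2/L$ and $F^*(0)^2\ge1-3/L$. ∎

*Proof of Theorem 3.* System (1) is computable in polynomial time, and $n\ge L$. Its coefficients are constants or Fourier coefficients of $p$, so they have $O(\log n)$ bits. The relations $r=0$ include $|z_k|^2=1$, so $X\subseteq[-1,1]^n$.

*The unsatisfiable case.* Start at $(z(0),\omega,0,0)\in X_0$ with $\omega_k=\epsilon k$, where $\epsilon>0$ is so small that $\|\omega\|^2\le\alpha/8$. Then $z$ follows the curve with $\theta=\gamma\epsilon t$, and $w$ remains zero.

Put $c_0=(1/4-\|\omega\|^2)^{1/2}$. By Lemma 3, $\dot y=y^2-c(t)$ with $0\le c(t)\le c_0^2$. Comparison with the constants $0$ and $-c_0$ shows that $y$ stays in $[-c_0,0]$. Thus $\|\omega\|^2+y^2\le1/4$ at all times. The trajectory stays in $X$ and lies in $X_u$ when $\theta=\pi$.

*The satisfiable case.* From here on, write $F$ for $\pm F^*$, with the sign chosen so that $F(0)\le-1+3/L$, and let $F_k$ denote its Fourier coefficients. Then $F(\pi)=-F(0)$ and $F$ has no constant term. Parseval's identity gives $\sum_k|F_k|^2\le1+1/L$.

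Put $\Omega(z)=\sum_{k>0}|F_k|^2|z_k|^2$. On the curve, $\Omega$ is a constant $\Omega_0\le1$. On all of $\mathbb R^n$,
$$\mathcal L_f\hat F\le2\gamma\sum_{k>0}|\omega_k||F_k||z_k|\le\|\omega\|^2+\gamma^2\Omega.\tag{8}$$
By Lemma 3 and $F^2\preceq2$, there are real $h_i$ with frequencies in $\Lambda$ such that
$$(1-\gamma)F^2-p-\gamma^2\Omega_0-\gamma=\sum_ih_i^2 .$$
Consequently, the real quadratic polynomial
$$\Psi=(1-\gamma)\hat F^2-\hat p-\gamma^2\Omega-\gamma-\sum_i\hat h_i^2$$
vanishes on the curve.

Expand it term by term as $\Psi=\sum_{j,k\in\Lambda}\Psi_{jk}z_jz_k$, using $z_0=1$. By Parseval's identity, the five terms have coefficient matrices of Frobenius norm at most $2$, $\frac14$, $\gamma^2$, $\gamma$ and $\frac94$. So $(\Psi_{jk})$ has Frobenius norm at most $5$.

Vanishing on the curve means that the $\Psi_{jk}$ with any given value of $j+k$ sum to zero. Fix one reference pair $(j',k')$ for each value. Then $\Psi=\sum\Psi_{jk}(z_jz_k-z_{j'}z_{k'})$. Taking real parts gives $\Psi=\langle\mu,r\rangle$ with $\|\mu\|\le5$. Define
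$$\beta=\gamma\mu/5,\qquad G=\hat F+\langle\beta,w\rangle,\qquad B=G-y,\qquad v=G+y .$$

*Consecution.* We have $\mathcal L_f\langle\beta,w\rangle=\Psi$. Since $\|\beta\|\le\gamma$, Cauchy–Schwarz gives $\hat F^2\le(1+\gamma^2)(G^2+\|w\|^2)$. Together with (8), this yields, on all of $\mathbb R^n$,
$$\begin{aligned}vB-\mathcal L_fB&=G^2+\|w\|^2+\|\omega\|^2-\mathcal L_f\hat F-\hat p-\Psi\\&\ge(1-\gamma)\hat F^2-\gamma^2\Omega-\hat p-\Psi\\&=\gamma+\sum_i\hat h_i^2 .\end{aligned}$$
So the quadratic polynomial $vB-\mathcal L_fB-\gamma$ is SOS.

*Initial and separation constraints.* Both $B$ and $v$ have squared norm
$$4\sum_{k>0}|F_k|^2+\|\beta\|^2+1\le3+2/L+\gamma^2\le1.8^2 .$$
Let $x_0$ be the centre of $X_0$ and let $\mathcal I=\|x-x_0\|^2-\frac14$. Completing the square gives
$$-B+1.8\,\mathcal I-\gamma\ge-F(0)-0.9-\gamma\ge0 .$$
This quadratic polynomial is therefore SOS. The argument for $X_u$ is symmetric.

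*Bounds on $X$.* Lifting $F^2\preceq1+1/L$ as above shows that $1+1/L-\hat F^2\in Q_2(X)$. On $\mathbb R^n$, both $B^2$ and $v^2$ are at most $2\hat F^2+2(1+\gamma^2)(\|w\|^2+y^2)$. Hence $5-B^2$ and $5-v^2$ lie in $Q_2(X)$. ∎

*Proof of Corollary 1.* The verifier accepts the problem of Theorem 3 exactly when $\Phi$ is satisfiable, and $n$ is polynomial in the size of $\Phi$. ∎

*Proof of Lemma 4.* Let $\mathcal M$ be the set of tuples $(\ell_i)$ with $\ell_i$ non-negative on $Q_i$ and $\sum\ell_i(e_i)=1$. It is convex and non-empty, and it is compact because the $e_i$ are interior points. By separation,
$$\sup\{\lambda:h_i-\lambda e_i\in Q_i\text{ for all }i\}=\min_{\ell\in\mathcal M}\sum_i\ell_i(h_i).$$
The minimax theorem then gives
$$\lambda(s)=\min_{\ell\in\mathcal M}\ \max_{a\in\mathcal A}\ \sum_i\ell_i\Big(g_{i0}(a)+\sum_{j\ge1}v_{ij}(s)g_{ij}(a)\Big).$$
Let $\ell$ be a minimizer. The bilinear form $\sum_{i,j}\ell_i(h_{ij}h_{ij}')$ is positive semidefinite on tuples of polynomials of degrees at most $d_i$. So $\Sigma$ is positive semidefinite, and $\operatorname{tr}\Sigma\le1$ by Assumption 1.

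In this form, the tuple $(g_{ij}(a))_{j\ge1}$ has squared length at most $1$, and $(v_{ij}(u))$ has squared length $u^{\mathsf T}\Sigma u$. Use the same $\ell$ at $s+u$ and apply Cauchy–Schwarz. ∎

*Proof of Theorem 4.* The number of $t\in\mathbb Z^k$ with $\sum|t_i|\le2k$ is at most $4^k\sum_{t\in\mathbb Z^k}2^{-\sum|t_i|}=12^k$. The number of calls thus satisfies $T(b)\le1+\sum_{k=1}^b12^k\,T(b-k)$. Induction gives $T(b)\le25^b$.

Let $s^*$ attain $\lambda_R$. Call Search$(s,b)$ *good* if $u=s^*-s$ satisfies $\|u\|^2\le\frac34b\varepsilon^2$. The first call is good. We show that a good call with $\lambda(s)<\lambda_R-\varepsilon$ has a good child. Since $b$ decreases, this proves the theorem.

By Lemma 4, $u^{\mathsf T}\Sigma u>\varepsilon^2$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\Sigma$, padded with zeros, and put $m_k=\sum_{i\le k}\langle u,u_i\rangle^2$. Then
$$u^{\mathsf T}\Sigma u=\sum_k(\sigma_k-\sigma_{k+1})m_k,\qquad\sum_kk(\sigma_k-\sigma_{k+1})\le1 .$$
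So $m_k\ge k\varepsilon^2$ for some $k\ge1$. Take the largest such $k$. Then $k\le b$ and $m_k\le m_{k+1}<2k\varepsilon^2$.

For $i\le k$, let $t_i$ be an integer nearest to $\langle u,u_i\rangle/\varepsilon$. Then $\sum|t_i|\le\sqrt2\,k+k/2\le2k$. The corresponding step lowers $\|u\|^2$ by at least $m_k-k\varepsilon^2/4\ge\frac34k\varepsilon^2$, so this child is good. ∎

*Proof of Theorem 5.* In both constructions, $Q_2(X)$ contains $c-\|x\|^2$ for some $c>0$. Positive constants are then interior points of $Q_2(X)$, because $1+\|x\|^2$ is interior to the SOS cone.

(1) Take a formula with $m$ variables and three literals per clause. Let $\mathcal A$ be the set of $a\in[-1,1]^m$ for which the three signed coordinates of each clause sum to at least $-1$. Consider $\dot z=0$, $\dot y=y^2-\frac14$ on
$$X=\Big\{(z,y)\in\mathbb R^{m+1}:\ z_i^2=z_i,\ \ z_iz_j=0\ (i\ne j),\ \ \textstyle\sum_iz_i=1,\ \ y^2\le4\Big\}.$$
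The initial set is given by $y=2$ and the unsafe set by $y=-2$. Use the template $B=\langle a,z\rangle-y$, the multiplier basis $z_1,\dots,z_m,y$, the cone $Q_2(X)$ and $e=10$. Modulo the equations, $\sum z_i^2=1$ and $1-\langle a,z\rangle^2=\sum(1-a_i^2)z_i^2$. Assumption 1 follows.

If $a\in\{\pm1\}^m$ satisfies the formula, take $v=\langle a,z\rangle+y$. Then $vB-\mathcal L_fB=3/4$ modulo the equations. So $\lambda_R\ge2\varepsilon$ for $R=\lceil\sqrt{m+1}\,\rceil$ and $\varepsilon=3/80$.

Conversely, suppose $a\in\mathcal A$ gives an invariant barrier certificate. At the point with $z_i=1$ and $y=a_i$ we have $B=0$, so $\mathcal L_fB=\frac14-a_i^2\le0$. Hence $|a_i|\ge\frac12$ for all $i$. A clause violated by the signs of $a$ would have signed sum at most $-3/2$, so these signs satisfy the formula. Since $\kappa^2=O(m)$, the claim follows from ETH.

(2) Use system (1) on the domain $X$, with the cone $Q_2(X)$ and $e=5$. Let $\mathcal A$ consist of the linear forms $B$ of norm at most $2$ such that $B\le-\gamma$ on $X_0$, $B\ge\gamma$ on $X_u$ and $5-B^2\in Q_2(X)$. By Schur complements, this set is representable by linear matrix inequalities. It is non-empty for every formula: take $\theta_*=\pi/2$ and $\beta=0$ in the proof of Theorem 3.

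The moduli $|F_k|$ of the Fourier coefficients do not depend on $\theta_*$. Put $\pi_k=|F_k|/\sum_{j>0}|F_j|$. As the multiplier basis, take $y$, the coordinates of $w$, and $\sqrt{\pi_k}\operatorname{Re}z_k$ and $\sqrt{\pi_k}\operatorname{Im}z_k$ for $k>0$. Round each square root down to a rational within a factor $2$. Then Assumption 1 holds.

In the satisfiable case, the multiplier $v$ of Theorem 3 has norm $O(1+\sum_k|F_k|)=O(L\log L)$ in this basis, and it attains $\lambda\ge\gamma/5$. We may thus take $\varepsilon=\gamma/10$ and $\kappa=O(L\log L)$. In the unsatisfiable case, the problem is unsafe. By Theorem 1, $L=m(\log m)^{O(1)}$ for an input formula of size $m$. The verifier would therefore decide 3-SAT in time $2^{o(m)}$, contradicting ETH. ∎
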